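# The overparameterized lasso and linear programming at the cost of one least-squares problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a lasso problem with $m$ samples and $n\ge m$ features can be solved to high accuracy in $nm+m^\omega$ expected operations, up to logarithmic factors, where $\omega$ is a matrix multiplication exponent. The same holds for every linear program with $m$ equations and $n$ nonnegative variables. This is the cost of one dense least-squares problem of the same shape, and it improves the bound $nm+m^{5/2}$. No sparsity, incoherence or restricted eigenvalue assumption is made. The method follows a self-concordant smoothing path and changes its diagonal metric only logarithmically many times. Each step is computed by a randomized iteration whose own dissipation absorbs its sampling and approximation errors. A second algorithm needs about $\sqrt{n/k}$ iterations, each solving one Newton system for about $k$ right-hand sides drawn in advance.

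**2020 AMS Subject Classification:** 90C05; 90C06; 65K05; 68W20.

## 1. Introduction

Our model problem is the lasso
$$\min_{x\in\mathbb R^n}\ \mathcal L(x):=\tfrac12\|Ax-y\|^2+\beta\|x\|_1, \tag{1}$$
where $\beta>0$ and $A\in\mathbb R^{m\times n}$ is dense, with $m\le n$. For composite problems of this kind, Adeoye and Bemporad [1] take a diagonal variable metric from a self-concordant smoothing of the nonsmooth term. A Gauss–Newton step then reduces to a linear system of order about $m$. They leave explicit complexity estimates open.

One such step is a weighted least-squares problem, which sketching solves in $\tilde O(nm+m^\omega)$ operations [7, 17]. It is natural to ask whether the whole nonsmooth problem can be solved at that cost. **We prove that it can, both for (1) and for general linear programs** (Theorem 6.4). The term $nm$ is the size of the input. The term $m^\omega$ is the best known cost of solving a dense $m\times m$ linear system, which is a special case.

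The best earlier bounds come from interior-point methods for linear programming.

- Path following takes $\tilde O(\sqrt n)$ Newton steps [19], or $\tilde O(\sqrt m)$ with reweighting [15].
- Amortizing these steps gives total costs of about $n^\omega+n^{2+1/6}$ [9] and $n^\omega+n^{2+1/18}$ [13], plus a term depending on rectangular matrix multiplication. A recent preprint [22] reaches matrix multiplication time using logarithmically many long steps with nonlinear recentering.
- For $m\ll n$, the bound $\tilde O(nm+m^3)$ of [5] was improved to $\tilde O(nm+m^{5/2})$ in [4].

To our knowledge, the bound $\tilde O(nm+m^\omega)$ is new. Suppose $2<\omega<5/2$ and $n=m^a$ with $1<a<3/2$. Then it is polynomially smaller than both $m^{5/2}$ and $n^\omega$. It is also smaller than the cost $nm^{\omega-1}$ of forming a single Gauss–Newton matrix by square block products.

The proof rests on three observations.

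1. For a homogeneous problem, a long step along the smoothing path only needs a primal and a dual direction that are almost nonnegative and whose sum is positive.
2. Such directions are time averages of an exponential-weights iteration that dissipates the square of its own residual. This dissipation pays for estimating the residual from one random probe per step. It also pays for leaving most coordinates out of date.
3. The dissipation identity can be arranged to hold *exactly* for a sketched Gauss–Newton matrix. The true matrix is never formed.

The first two observations already give a method with $\tilde O(\sqrt{n/k})$ Newton iterations and $\tilde O(k)$ nonadaptive right-hand sides per iteration (Theorem 6.5).

Several ingredients are borrowed. Alternating a first-order routine with a rescaling is the pattern of Chubanov [6] and Hoberg and Rothvoss [11]. Randomized exponential weights for linear inequalities appear in [10]. Noise proportional to the residual is the mechanism of the randomized Kaczmarz method [20]. Dyadic lazy updates and heavy-hitter sketches are used in robust interior-point methods [5, 16], and flattening by Hadamard transforms comes from [2]. Our contribution is the dissipative fields of Section 4 and their analysis. We take the setting from [1] but use none of its results.

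**Paper organization.** Section 2 collects standard tools. Section 3 describes the smoothing path, and Section 4 the iteration that computes a step. Section 5 reduces linear programs and the lasso to the homogeneous problem. Section 6 proves the main theorems, and Section 7 concludes.

## 2. Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|A\|_{\max}$ for the largest absolute entry of $A$, and $\mathbf 1$ for the all-ones vector. Inequalities, products, minima and exponentials of vectors are taken coordinatewise. Throughout, $n\ge m$ and $0<\varepsilon\le 1/2$.

We count exact real operations, including comparisons, square roots, exponentials, logarithms and random draws. Fix any $\omega>2$ such that $m\times m$ matrices can be multiplied in $O(m^\omega)$ operations. Rank factorizations, and hence pseudoinverses, have the same cost [12].

The notation $\tilde O$ hides powers of $\log(2n)$. "With high probability" means with failure probability at most $(2n)^{-c}$, for a constant $c$ of our choice. Besides the Johnson–Lindenstrauss lemma and the Chernoff and Hoeffding bounds, we use three known results.

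**Lemma 2.1** (Sparse embeddings [8, 17]). *There is a random $\Phi\in\mathbb R^{q\times n}$, with $q=\tilde O(m)$, whose columns each have $\varsigma=\tilde O(1)$ nonzero entries $\pm\varsigma^{-1/2}$ and which has the following property. For any fixed subspace of dimension at most $m$, with high probability $\frac12\|z\|\le\|\Phi z\|\le2\|z\|$ for all $z$ in that subspace.*

**Lemma 2.2** (Heavy hitters [14]). *Let $1\le b\le d=\tilde O(n)$. There are a random matrix $S_b$, with $\tilde O(b)$ rows and $\tilde O(1)$ nonzero entries per column, and a decoder with the following property. For any fixed $\Delta\in\mathbb R^d$, the decoder computes from $S_b\Delta$, in $\tilde O(b)$ operations, a list of indices. With high probability the list contains every $j$ with $\Delta_j\neq0$ and $\Delta_j^2\ge\|\Delta\|^2/b$.*

**Lemma 2.3** ([18], applied in $\ell_p$ with $p\asymp\log 2d$). *Martingale differences $X_i\in\mathbb R^d$ satisfy*
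$$\mathbb E\Big\|\sum_iX_i\Big\|_\infty^2=O(\log 2d)\sum_i\mathbb E\|X_i\|_\infty^2 .$$

## 3. The smoothing path and its variable metric

All our problems will be reduced to the following one.

**Problem (H).** Given $A\in\mathbb R^{m\times n}$ with $\|A\|_{\max}\le2$, return one of the following:

- a vector $x\ge0$ with $\|x\|_1=1$ and $\|Ax\|_\infty\le\varepsilon$;
- a strictly positive vector in $\operatorname{ran}A^\top$.

We smooth the indicator of $\mathbb R^n_+$ by the self-concordant function $g_s(x;\mu)=-\mu\sum_j\log x_j$. The minimizer of $\mathbf 1^\top x+g_s(x;\mu)$ on $\mathbf 1+\ker A$ is characterized by $xs=\mu\mathbf 1$ together with
$$x,s>0,\qquad x-\mathbf 1\in\ker A,\qquad s-\mathbf 1\in\operatorname{ran}A^\top. \tag{2}$$
We start at $x=s=\mathbf 1$, $\mu=1$, and increase $\mu$. Only lower bounds on the products $x_js_j$ will be needed.

**Lemma 3.1.** *If (2) holds and $xs\ge(2n/\varepsilon)\mathbf 1$, then $s-\mathbf 1$ or $x/\|x\|_1$ solves (H).*

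*Proof.* If $s-\mathbf 1$ is not strictly positive, then some $s_j\le1$, so $\|x\|_1\ge2n/\varepsilon$. Also $\|Ax\|_\infty=\|A\mathbf 1\|_\infty\le2n$. ∎

Put $D=\operatorname{diag}(\sqrt{x/s})$ and $\nu=\sqrt{xs/\mu}$. On the path, $D^{-2}=\nabla^2g_s$, and $AD^2A^\top$ is the Gauss–Newton matrix. For $\xi\in\ker AD$ and $\zeta\in\operatorname{ran}(AD)^\top$, the update
$$x^+=x+\sqrt\mu\,D\xi,\qquad s^+=s+\sqrt\mu\,D^{-1}\zeta \tag{3}$$
gives $x^+s^+=\mu(\nu+\xi)(\nu+\zeta)$. It preserves (2) whenever $\nu+\xi$ and $\nu+\zeta$ are positive.

**Definition 3.2.** A *$\delta$-pair* for a matrix $A$ is a pair $(\xi,\zeta)\in\ker A\times\operatorname{ran}A^\top$ with $\xi,\zeta\ge-\delta\mathbf 1$. It *covers* the index $j$ if $\xi_j+\zeta_j\ge1/4$.

> **Algorithm 1** (Long-step path following)
>
> Set $x=s=\mathbf 1$, $\mu=1$ and $\delta=1/\big(128(1+\log_2n)\big)$. While $\mu<2n/\varepsilon$:
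>
> 1. Set $I=\{1,\dots,n\}$.
> 2. While $I\ne\emptyset$, find a $\delta$-pair for $AD$ that covers at least half of $I$, and remove the covered indices from $I$.
> 3. Let $(\xi,\zeta)$ be $16$ times the sum of these pairs. Apply (3) and set $\mu\leftarrow7\mu/4$.

**Lemma 3.3.** *Algorithm 1 maintains (2) and $xs\ge\mu\mathbf 1$. It solves (H) after computing $\tilde O(\log(1/\varepsilon))$ pairs.*

*Proof.* Step 2 finds at most $1+\log_2n$ pairs, so in step 3 we have $\xi,\zeta\ge-\frac18\mathbf 1$. The pair that covers $j$ has a component at least $1/8$ at $j$. Hence $\max(\xi_j,\zeta_j)\ge2-\frac18\geq 1$. Since $\nu_j\ge1$, we get $(\nu_j+\xi_j)(\nu_j+\zeta_j)\ge2\cdot\frac78$, with both factors positive. Lemma 3.1 applies at termination. ∎

## 4. A lazy exponential-weights scheme

In this section $A$ denotes the scaled matrix $AD$. Nothing is assumed about its entries or its condition number.

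### 4.1. Dissipative fields

Consider a map $p:\mathbb R^d_+\to\mathbb R^d$, an energy $E:\mathbb R^d_+\to\mathbb R_+$, and a random estimator $\hat p$ of $p$. We assume that for some $R,G\ge1$ and all $z\ge0$:

- **D.1** $\ \langle z,p(z)\rangle\le R^2-\frac12E(z)$.
- **D.2** $\ \|p(z)\|^2\le G\,E(z)$.
- **D.3** $\ \mathbb E\,\hat p(z)=p(z)$ and $\mathbb E\|\hat p(z)\|_\infty^2\le G\,E(z)$.

For an integer $t\ge1$, let $\ell_t$ be the largest power of two dividing $t$, and put $t^-=t-\ell_t$. Below, $c_0$ is a sufficiently large absolute constant, and each evaluation of $\hat p$ uses fresh randomness.

> **Algorithm 2** (Lazy exponential weights, with horizon $T\ge1$)
>
> Set $\Lambda=40TR^2$. Let $N=2^L$ be the least power of two with $N\ge c_0T\Lambda G(L+1)\log(2d)$. Set $\eta=T/N$, $\theta_0=-(\log d)\mathbf 1$ and $\tilde z_0=\exp\theta_0$. For $t=1,\dots,N$:
>
> 1. Set $\theta_t=\theta_{t-1}+\eta\,\hat p(\tilde z_{t-1})$ and $\Delta_t=\theta_t-\theta_{t^-}$.
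> 2. Set $J_t=\{j:|\Delta_{t,j}|\ge1/(L+1)\}\cup\{j:\tilde z_{t^-,j}\ge\Lambda/\ell_t\}$.
> 3. Set $\tilde z_{t,j}=\exp\theta_{t,j}$ for $j\in J_t$, and $\tilde z_{t,j}=\tilde z_{t^-,j}$ otherwise.

A bar denotes the average of a quantity over $\tilde z_0,\dots,\tilde z_{N-1}$. In both fields below, $r\ge0$ is a given vector with $\|r\|\le R$. For $u,v\ge0$ we write $o=\min(u,v)$, so that
$$\langle u+v,o\rangle=\langle u,v\rangle+\|o\|^2. \tag{4}$$

### 4.2. A Newton field

Let $P$ be the orthogonal projector onto $\ker A$. For $z=(u,v)\in\mathbb R^{2n}_+$ define
$$\xi=P(r+u+v),\qquad \zeta=(I-P)(r+u+v),\qquad e=\xi-u,$$
and
$$p=(v-o-\zeta,\ u-o-\xi)=(e-r-o,\ -e-o),\qquad E=\|o\|^2+\|e\|^2+\|r\|^2 .$$
The estimator $\hat p$ replaces $e$ by $\langle\psi,e\rangle\psi$, where $\psi$ is uniform on $\{\pm1\}^n$. Once $P\psi$ is known, this costs $O(n)$ operations, because
$$\langle\psi,e\rangle=\langle P\psi,r+u+v\rangle-\langle\psi,u\rangle .$$

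**Lemma 4.1.** *The Newton field satisfies D.1–D.3 with $G=5$.*

*Proof.* Since $\xi\perp\zeta$,
$$\langle e,r-e\rangle=\langle\xi-u,\zeta-v\rangle=\langle u,v\rangle-\langle u,\zeta\rangle-\langle v,\xi\rangle .$$
With (4), this gives $\langle z,p\rangle=\langle r,e\rangle-\|e\|^2-\|o\|^2\le\|r\|^2-E/2$. Conditions D.2 and D.3 follow from the second formula for $p$ and from $\mathbb E\psi\psi^\top=I$. ∎

### 4.3. A sketched Gauss–Newton field

Applying $P$ to many probes is too expensive for our main bound, so we construct a field that avoids $P$. Take $\Phi$ from Lemma 2.1 for the subspace $\operatorname{ran}A^\top$, padded with zero rows so that $q$ is a power of two. Put
$$B=A\Phi^\top,\qquad C=(BB^\top)^\dagger B,\qquad K=A^\top C\in\mathbb R^{n\times q}.$$
We compute $B$ and $C$ in $\tilde O(nm+m^\omega)$ operations, but we never form $K$.

The matrix $\Phi K=B^\top(BB^\top)^\dagger B$ is an orthogonal projector. When the embedding succeeds, we also have $\operatorname{ran}B=\operatorname{ran}A$. Therefore
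$$\|K\|\le2,\qquad\|K\|_F^2\le4m,\qquad A\Phi^\top K^\top=A. \tag{5}$$

**Lemma 4.2.** *Assume (5). In $\tilde O(nm)$ operations one can construct lists $\mathcal P\subset\mathbb R^q$ and $\mathcal Q\subset\mathbb R^n$, and tabulate $C\gamma$ for all $\gamma\in\mathcal P$ and $A\psi$ for all $\psi\in\mathcal Q$, so that with high probability:*

1. *a uniformly random element of either list has second moment matrix $I$;*
2. *$\|K\gamma\|_\infty$ and $\|K^\top\psi\|_\infty$ are $O(\log 2n)$ for all $\gamma\in\mathcal P$ and $\psi\in\mathcal Q$;*
3. *every $\psi\in\mathcal Q$ has $\tilde O(m)$ nonzero entries.*

*Proof.* Let $\mathcal P$ consist of the rows of the $q\times q$ Walsh–Hadamard matrix with entries $\pm1$, after multiplying its columns by independent random signs. The rows $K_j$ of $K$ have norm at most $2$, so Hoeffding's inequality bounds $\|K\gamma\|_\infty$. Fast Hadamard transforms give all $C\gamma$ in $\tilde O(m^2)$ operations.

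For $\mathcal Q$, first compute numbers $\tau_j\in[\|K_j\|^2/8,\ \|K_j\|^2/4]$ by applying $A^\top C$ to a Johnson–Lindenstrauss matrix. Then $\tau_j\le1$ and $\sum_j\tau_j\le m$. Let $\rho=\lceil n/m\rceil$ and $n_j=\max(1,\lceil\rho\tau_j\rceil)\le\rho$. Independently for each $j$, place $j$ in $n_j$ of $\rho$ blocks, chosen uniformly.

Each block has expected size at most $2m$. With high probability, all sizes are therefore at most some power of two $q'=\tilde O(m)$. For a block $\mathcal B$ and a column $i$ of $K$, the sum
$$\sum_{j\in\mathcal B}K_{ji}^2\,\rho/n_j$$
has independent terms in $[0,8]$ and mean at most $4$. With high probability, all these sums are $O(\log 2n)$.

Within each block, assign to the indices distinct columns of the $q'\times q'$ Walsh–Hadamard matrix. Multiply the column of $j$ by $\sqrt{\rho/n_j}$ and by a random sign. The $q'$ rows, extended by zero outside the block, are the elements of $\mathcal Q$ for that block.

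Their second moment matrix is diagonal, with entry $\rho/n_j$ for $j\in\mathcal B$. Averaging over the blocks gives $I$. Hoeffding's inequality gives item 2. Fast Hadamard transforms tabulate all $A\psi$ in $\tilde O(\rho mq')=\tilde O(nm)$ operations. ∎

Let $\kappa=2^{-13}$ and $d=2n+2q$. For $z=(u,v,w^+,w^-)\in\mathbb R^d_+$, put $w=w^+-w^-$ and
$$e=r+v-Kw,\qquad\varphi=K^\top u,\qquad\xi=u+e,\qquad\zeta=K(w+\kappa\varphi).$$
Define
$$p=\big(v-o-\zeta,\ \ u-o-\xi,\ \ K^\top\xi,\ \ -K^\top\xi\big),\qquad E=\|o\|^2+\kappa\|\varphi\|^2+\|e\|^2+\|r\|^2. \tag{6}$$
Equivalently,
$$p=\big(e-r-o-\kappa K\varphi,\ \ -e-o,\ \ \varphi+K^\top e,\ \ -\varphi-K^\top e\big). \tag{7}$$
To obtain $\hat p$, draw $\gamma\in\mathcal P$ and $\psi\in\mathcal Q$ uniformly. In (7), replace $K\varphi$ by $\langle\gamma,\varphi\rangle K\gamma$, and replace $K^\top e$ by $\langle\psi,e\rangle K^\top\psi$.

**Lemma 4.3.** *If (5) and the conclusions of Lemma 4.2 hold, this field satisfies D.1–D.3 with $G=O(\log^2 2n)$.*

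*Proof.* By (6) and (4),
$$\begin{aligned}\langle z,p\rangle&=\langle u,v-o-Kw\rangle-\kappa\|\varphi\|^2-\langle v,e+o\rangle+\langle Kw,u+e\rangle\\&=-\|o\|^2-\kappa\|\varphi\|^2-\langle v-Kw,e\rangle\\&=-\|o\|^2-\kappa\|\varphi\|^2-\|e\|^2+\langle r,e\rangle .\end{aligned}$$
This gives D.1. Condition D.2 follows from (7) and $\|K\|\le2$. Condition D.3 then follows from items 1 and 2 of Lemma 4.2. ∎

The identity in this proof holds for every matrix $K$. This is why a sketch with constant distortion suffices.

## 5. Structured problems

**Proposition 5.1** (Linear programs). *Suppose that $\min\{c^\top x:Ax=b,\ x\ge0\}$ has an optimal solution $x^\star$ with $\|x^\star\|_1\le R_0$, where $R_0$ is given. Solving $O(\log(1/\varepsilon))$ instances of (H), of size $(m+1)\times(n+2)$ and accuracy $\varepsilon/5$, yields $\hat x\ge0$ with*
$$c^\top\hat x\le c^\top x^\star+\varepsilon R_0\|c\|_\infty,\qquad\|A\hat x-b\|_\infty\le\varepsilon R_0\|A\|_{\max}. \tag{8}$$

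*Proof.* Scale so that $R_0=1$ and $\|A\|_{\max},\|c\|_\infty\le1$. Then $\|b\|_\infty\le1$. For $\lambda\in[-1,1]$, apply (H) with accuracy $\varepsilon'=\varepsilon/5$ to
$$\begin{pmatrix}A-b\mathbf 1^\top&-b&0\\c^\top-\lambda\mathbf 1^\top&-\lambda&1\end{pmatrix}.$$
If $\lambda\ge c^\top x^\star$, the kernel contains the nonzero nonnegative vector $(x^\star,\,1-\|x^\star\|_1,\,\lambda-c^\top x^\star)$. The second outcome of (H) therefore certifies that $\lambda<c^\top x^\star$.

Suppose the first outcome returns $(x,x',x'')$, and put $\sigma=\|x\|_1+x'=1-x''$. The last row gives $1-\sigma\le\varepsilon'+2\sigma$, so $\sigma\ge1/4$. Then $\hat x=x/\sigma$ satisfies
$$\|A\hat x-b\|_\infty\le4\varepsilon',\qquad c^\top\hat x\le\lambda+4\varepsilon' .$$
The first outcome must occur at $\lambda=1$. Bisection on $\lambda$ to width $\varepsilon'$ completes the proof. ∎

For the lasso we use a folding approximation of the square, of the kind introduced in [3, 21].

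**Proposition 5.2** (Lasso). *Let $\chi=1+\|A\|_{\max}\|y\|/\beta$ and $Q=\lceil\log_2(m/\varepsilon)\rceil$. A point with $\mathcal L(\hat x)\le\min\mathcal L+\varepsilon\|y\|^2$ can be obtained from one linear program with $O(mQ)$ equations and $2n+O(mQ)$ variables. It suffices to solve that program in the sense of (8) to accuracy $(\varepsilon/m\chi)^{O(1)}$.*

*Proof.* We may assume $y\ne0$ and rescale so that $\|y\|=\beta=1$ and $\|A\|_{\max}\le\chi$. Use nonnegative variables $x^\pm$ and $\pi_{il}$, for $1\le i\le m$ and $0\le l\le Q$. With $x=x^+-x^-$, impose
$$\pi_{i0}\ge|(Ax-y)_i|,\qquad\pi_{il}\ge|\pi_{i,l-1}-2^{-l}|\quad(l\ge1),\qquad\pi_{il}\le2^{-l},$$
and add slack variables. Minimize
$$\mathcal M=\mathbf 1^\top(x^++x^-)+\tfrac12\sum_{i}\sum_{l=1}^Q\big(2^{1-l}\pi_{i,l-1}-4^{-l}\big).$$
Note that $2^{1-l}\pi-4^{-l}=\pi^2-(\pi-2^{-l})^2$.

A lasso minimizer has $\|Ax-y\|\le1$. Taking equality in the lower bounds on $\pi$ is then feasible, and the sum telescopes. Hence $\min\mathcal M\le\min\mathcal L\le1/2$. It follows that optimal solutions, including their slacks, have $\ell_1$-norm $O(mQ)$.

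Conversely, suppose a nonnegative point violates each constraint by at most $\varepsilon'\le1$. Then all $\pi_{il}\le2$, so squaring each lower bound loses at most $5\varepsilon'$. Telescoping gives
$$\mathcal L(x)\le\mathcal M+m\,4^{-Q}+O(mQ\varepsilon').$$
The claim now follows from (8). ∎

## 6. Convergence analysis

We first analyze Algorithm 2 for an arbitrary dissipative field.

**Proposition 6.1.** *Under D.1–D.3, with probability at least $4/5$ all of the following hold:*

1. $\|\tilde z_t\|_1\le3\Lambda$ *for all $t\le N$;*
2. $\bar p\le T^{-1}\big(1+\log(d\Lambda)\big)\mathbf 1$;
3. $\bar E\le160R^2$;
4. $\sum_{t\le N}\|\Delta_t\|^2\le N+d$.

*Proof.* Put $z_t=\exp\theta_t$ and $\Psi_t=\|z_t\|_1$. Write $p_t=p(\tilde z_t)$, and let $\hat p_t$ be its sampled estimate. Let $\tau$ be the first $t$ with $\Psi_t>\Lambda$, or $N$ if there is none. Define
$$\mathcal E=\mathbb E\sum_{t<\tau}E(\tilde z_t),\qquad\Gamma=G(L+1)\log(2d),\qquad\sigma=\eta\Lambda\Gamma\le1/c_0 .$$
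Step 2 shows that $\tilde z_t$ is bounded for $t<\tau$. By D.1 and D.2, $\mathcal E$ is therefore finite.

*Step 1: sums over windows.* For $1\le t\le N$, let
$$U_t=\sum_{t^-\le i<t}\mathbf 1_{\{i<\tau\}}\,p_i,\qquad M_t=\sum_{t^-\le i<t}\mathbf 1_{\{i<\tau\}}\,(\hat p_i-p_i).$$
Then $\Delta_t=\eta(U_t+M_t)$ for $t\le\tau$. Windows $[t^-,t)$ of equal length are disjoint, so each $i$ lies in at most $L+1$ windows. By Cauchy–Schwarz, D.2, D.3 and Lemma 2.3,
$$V:=\mathbb E\sum_{t\le N}\Big(\frac{\|U_t\|^2}{\ell_t}+\|M_t\|_\infty^2\Big)=O(\Gamma\mathcal E). \tag{9}$$

*Step 2: the error of lazy updating.* Call the positive members of $t,\,t^-,\,(t^-)^-,\dots$ the *chain* of $t$. It has at most $L+1$ members. Fix $j$, and let $\mathcal C_j$ be the longest initial part of the chain on which $j\notin J_{t'}$. By the update rule,
$$\theta_{t,j}-\log\tilde z_{t,j}=\sum_{t'\in\mathcal C_j}\Delta_{t',j},\qquad \tilde z_{t,j}<\Lambda/\ell_{t'}\quad\text{for all }t'\in\mathcal C_j .$$
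Each summand has absolute value below $1/(L+1)$, so the sum has absolute value at most $1$. Hence
$$\|\tilde z_t\|_1\le3\Psi_t,\qquad |z_{t,j}-\tilde z_{t,j}|\le2\tilde z_{t,j}\sum_{t'\in\mathcal C_j}|\Delta_{t',j}| .$$

Let $t<\tau$. For the drift part $U$, use $\tilde z_{t,j}^2\le\Lambda^2/\ell_{t'}^2$. For the noise part $M$, use $\tilde z_{t,j}^2\le\tilde z_{t,j}\Lambda/\ell_{t'}$ and $\|\tilde z_t\|_1\le3\Lambda$. This gives
$$\|z_t-\tilde z_t\|^2\le24(L+1)\eta^2\Lambda^2\sum_{t'\text{ in the chain of }t}\frac1{\ell_{t'}}\Big(\frac{\|U_{t'}\|^2}{\ell_{t'}}+\|M_{t'}\|_\infty^2\Big).$$
A given $t'$ belongs to the chain of $t$ only if $t'\le t<t'+\ell_{t'}$. Summing over $t$ therefore yields
$$\mathbb E\sum_{t<\tau}\|z_t-\tilde z_t\|^2\le24(L+1)\eta^2\Lambda^2V .$$
By (9), D.2 and Cauchy–Schwarz,
$$\mathbb E\sum_{t<\tau}\|z_t-\tilde z_t\|\,\|p_t\|=O(\sigma)\,\mathcal E. \tag{10}$$

*Step 3: the potential.* For $t<\tau$ we claim that
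$$\min(\Psi_{t+1},\Lambda)\le\Psi_t+\eta\langle z_t,\hat p_t\rangle+2\Lambda\eta^2\|\hat p_t\|_\infty^2 .$$
Let $a=\eta\|\hat p_t\|_\infty$. If $a\le1$, use $\exp x\le1+x+x^2$ for $|x|\le 1$. If $a>1$, the right side is at least $-\Lambda a+2\Lambda a^2\ge\Lambda$.

Now sum over $t<\tau$ and take expectations. Apply D.1 at $\tilde z_t$, then (10) and D.3. Since $\Psi_0=1$,
$$\mathbb E\min(\Psi_\tau,\Lambda)\le1+TR^2-\eta\mathcal E\big(\tfrac12-O(\sigma)\big).$$
For large $c_0$, the last factor is at least $1/4$. Hence
$$\Pr(\Psi_\tau>\Lambda)\le\frac{2TR^2}{\Lambda}=\frac1{20},\qquad\mathcal E\le8NR^2. \tag{11}$$

*Step 4: conclusion.* By (9) and (11), $\eta^2V=O(\eta\Gamma TR^2)=O(\sigma)$. Moreover,
$$\mathbb E\|\eta M_N\|_\infty^2\le\eta^2V,\qquad\mathbb E\sum_{t\le\tau}\|\Delta_t\|^2\le2(N+d)\eta^2V .$$
For large $c_0$, (11) and Markov's inequality show that each of the following fails with probability at most $1/20$:
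$$\Psi_\tau\le\Lambda,\qquad\|\eta M_N\|_\infty\le1,\qquad\sum_{t<\tau}E(\tilde z_t)\le160NR^2,\qquad\sum_{t\le\tau}\|\Delta_t\|^2\le N+d .$$
If all four hold, then $\tau=N$, which gives items 1, 3 and 4. Item 2 follows from $T\bar p=\theta_N-\theta_0-\eta M_N$ and $\theta_N\le(\log\Lambda)\mathbf 1$. ∎

**Cost of the inner iteration.** Algorithm 2 takes up to $\tilde O(n)$ steps, so we can afford only $\tilde O(m)$ operations per step on average. The vectors $\theta_t$ must therefore be kept implicitly.

**Lemma 6.2.** *Use the field of Section 4.3 with $R^2\le n$ and $T=\tilde O(1)$. There is an implementation of Algorithm 2 that is correct with high probability. When it is correct and the event of Proposition 6.1 holds, it computes $\bar u,\bar v,\bar w$ in $\tilde O(nm)$ operations after the preprocessing of Section 4.3.*

*Proof.* Here $N,d=\tilde O(n)$. We maintain $Au$ and $Cw$ for the current $\tilde z$. The two scalars in the estimator are
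$$\langle\gamma,\varphi\rangle=\langle C\gamma,Au\rangle,\qquad\langle\psi,e\rangle=\langle\psi,r+v\rangle-\langle A\psi,Cw\rangle .$$
By Lemma 4.2, they cost $\tilde O(m)$ operations.

*Representation.* We have $\hat p=\lambda+\mathcal Ay$, where $\mathcal A=\operatorname{diag}(A^\top,A^\top,C^\top,C^\top)$ and
$$\lambda=(v-o,\ -r-v-o,\ 0,\ 0),$$
$$y=\big(-Cw-\kappa\langle\gamma,\varphi\rangle C\gamma,\ \ Cw,\ \ y',\ \ -y'\big),\qquad y'=Au+\langle\psi,e\rangle A\psi .$$
We store all prefix sums of the vectors $y_t\in\mathbb R^{4m}$. We also log every coordinate change of $\tilde z$ and $\lambda$, together with that coordinate's running sum over time. Any one coordinate of $\theta_t$ or $\Delta_t$ then costs $\tilde O(m)$ operations.

*Sketches.* Draw the matrices $S_b$ of Lemma 2.2 for the powers of two $b\le d$. Draw also a Johnson–Lindenstrauss matrix $S_0$ with $\tilde O(1)$ rows. For each such matrix $S$, precompute $S\mathcal A$ and maintain $S\lambda$. The precomputation costs $\tilde O(nm)$. We keep the entries of $\tilde z$ in a search tree. A change in one coordinate of $\tilde z$ alters at most two entries of $\lambda$, so all maintained data can be updated in $\tilde O(m)$ operations.

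*Finding $J_t$.* Summation by parts gives
$$\Delta_t/\eta=\ell_t\lambda_{t-1}-\sum_{t^-<i<t}(i-t^-)(\lambda_i-\lambda_{i-1})+\mathcal A\sum_{t^-\le i<t}y_i .$$
Thus $S_b\Delta_t$ costs $\tilde O(bm)$ operations, plus $\tilde O(1)$ for each logged change inside the window. Each logged change lies in at most $L+1$ windows.

Use $S_0\Delta_t$ to choose a power of two $b\ge(L+1)^2\|\Delta_t\|^2$ with $b=\tilde O(1+\|\Delta_t\|^2)$. Decode $S_b\Delta_t$ and evaluate the listed coordinates exactly. If $b>d$, evaluate all coordinates instead. This finds the first set in the definition of $J_t$ in $\tilde O(bm)$ operations.

Next restore $\tilde z_{t^-}$ by undoing the updates on the sets $J_{t'}$ with $t^-<t'<t$ that are still in force. Each update is undone at most once. Read the second set in the definition of $J_t$ from the search tree, and perform step 3 of Algorithm 2.

*Correctness.* The trajectory defined by Algorithm 2 does not depend on $S_0$ or the $S_b$. The implementation agrees with that trajectory until a sketch first fails. A union bound over the $N$ vectors $\Delta_t$ therefore applies.

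*Total cost.* By items 1 and 4 of Proposition 6.1,
$$\sum_t|J_t|\le(L+1)^2\sum_t\|\Delta_t\|^2+3\sum_t\ell_t=\tilde O(n).$$
The chosen values of $b$ also sum to $\tilde O(n)$. The total cost is thus $\tilde O(nm)$, and the averages are read from the log. ∎

**Proposition 6.3.** *Let $A\in\mathbb R^{m\times n}$ be arbitrary, let $I\subseteq\{1,\dots,n\}$ be nonempty, and let $\delta$ be as in Algorithm 1. A $\delta$-pair for $A$ covering at least half of $I$ can be found in $\tilde O(nm+m^\omega)$ expected operations.*

*Proof.* Let $r$ be the indicator vector of $I$, and let $R^2=|I|$. Choose $T=\tilde O(1)$ so that
$$T^{-1}\big(1+\log(d\Lambda)\big)\le\delta':=\delta/(1+\sqrt\varsigma).$$
Run Algorithm 2 on the field (6), and suppose the event of Proposition 6.1 holds. Since $u,v\ge o$, item 2 gives
$$\bar\zeta\ge-\delta'\mathbf 1,\qquad\bar\xi\ge-\delta'\mathbf 1,\qquad\|K^\top\bar\xi\|_\infty\le\delta' .$$
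Set
$$\xi=\bar\xi-\Phi^\top K^\top\bar\xi,\qquad\zeta=\bar\zeta .$$
These vectors are affine in $\bar u,\bar v,\bar w$ and cost $\tilde O(nm)$ operations. By (5), $A\xi=0$, and $\zeta\in\operatorname{ran}A^\top$ by construction. The columns of $\Phi$ have $\ell_1$-norm $\sqrt\varsigma$, so $\|\xi-\bar\xi\|_\infty\le\sqrt\varsigma\,\delta'$. Hence $(\xi,\zeta)$ is a $\delta$-pair.

For the covering property, observe that
$$\bar\xi+\bar\zeta=r+\bar u+\bar v+\kappa K\bar\varphi,\qquad\|\kappa K\bar\varphi\|^2\le4\kappa\bar E\le640\,\kappa|I| .$$
At most $2560\,\kappa|I|\le|I|/2$ entries of $\kappa K\bar\varphi$ exceed $1/2$ in absolute value. Every other $j\in I$ has $\xi_j+\zeta_j\ge\frac12-\delta\ge\frac14$.

Including preprocessing, an attempt succeeds within $\tilde O(nm+m^\omega)$ operations with probability at least $1/2$. We abort attempts that exceed this budget, check the output directly, and repeat on failure. ∎

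**Global complexity.** We can now prove the main result.

**Theorem 6.4.** *There are randomized algorithms, whose outputs are always correct, with the following expected operation counts.*

1. *Problem (H) is solved in $\tilde O\big((nm+m^\omega)\log(1/\varepsilon)\big)$ operations.*
2. *For a linear program as in Proposition 5.1, a point $\hat x\ge0$ satisfying (8) is found in $\tilde O\big((nm+m^\omega)\log^2(1/\varepsilon)\big)$ operations.*
3. *For the lasso (1), a point with $\mathcal L(\hat x)\le\min\mathcal L+\varepsilon\|y\|^2$ is found in*
$$(nm+m^\omega)\,\log^{O(1)}(2n\chi/\varepsilon)$$
*operations, where $\chi=1+\|A\|_{\max}\|y\|/\beta$.*

*Proof.* Item 1 combines Lemma 3.3 with Proposition 6.3, applied to $AD$. Item 2 then follows from Proposition 5.1, and item 3 from Proposition 5.2. ∎

When $AD^2A^\top$ has a cheap factorization, the number of Newton matrices and right-hand sides is a more useful measure of cost. The Newton field gives the following trade-off.

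**Theorem 6.5.** *For every $1\le k\le n$, Problem (H) can be solved in $O\big(\sqrt{n/k}\,\log(n/\varepsilon)\big)$ expected iterations. Each iteration applies the orthogonal projector onto $\ker AD$, for a single $D$, to $\tilde O(k)$ independent random sign vectors and then to one further vector. It uses $\tilde O(nk)$ additional operations.*

*Proof.* Let $R=\sqrt k$, $h=R/(4\sqrt n)$ and $\delta=1/60$. We maintain (2) and the invariant
$$\nu^2\ge\tfrac12\mathbf 1,\qquad\|(\mathbf 1-\nu^2)_+\|\le R/4, \tag{12}$$
which holds initially. Set $r=2\big((1+h)\mathbf 1-\nu^2\big)_+$, so that $\|r\|\le R$.

Run Algorithm 2 on the Newton field for $AD$. Take $T=\tilde O(1)$ large enough that item 2 of Proposition 6.1 gives $\bar p\le\delta\mathbf 1$. Then $N=\tilde O(k)$, all probes can be projected in advance, and each step costs $O(n)$. One further projection gives $\bar\xi$ and $\bar\zeta$. With probability at least $4/5$,
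$$\bar\xi,\bar\zeta\ge-\delta\mathbf 1,\qquad\bar\xi=\bar u+\bar e,\qquad\bar\zeta=\bar v+r-\bar e,\qquad\|\bar e\|\le13R .$$

Fix a coordinate and drop its index. Note that $\nu-\delta\ge1/2$ and $\nu^2+r/2\ge1+h$. Since $\bar\xi+\bar\zeta\ge r$,
$$(\nu+\bar\xi)(\nu+\bar\zeta)\ge(\nu-\delta)(\nu+r+\delta)\ge1+h-\delta^2 .$$
Also $\bar\xi\bar\zeta\ge-\delta(\bar u+\bar v+r+|\bar e|)$, so
$$(\nu+\bar\xi)(\nu+\bar\zeta)\ge\nu^2+(\nu-\delta)(r+\bar u+\bar v)-\delta|\bar e|\ge1+h-\delta|\bar e| .$$

Apply (3) with $(\bar\xi,\bar\zeta)$ and replace $\mu$ by $(1+h)\mu$. The first bound restores the first part of (12). The second bound restores the second part, because $13\delta\le1/4$. If positivity or (12) fails, we discard the step and repeat it. By Lemma 3.1, we may stop once $\mu\ge4n/\varepsilon$. ∎

For $k=1$ this is the classical square-root iteration count. For $k=n^{1/3}$, both the number of iterations and the number of right-hand sides per iteration are about $n^{1/3}$. Propositions 5.1 and 5.2 transfer the result to linear programs and the lasso.

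## 7. Conclusion

Up to logarithmic factors, the overparameterized lasso and dense linear programming can be solved within the best known cost of a single Gauss–Newton step. The diagonal metric of the smoothing changes only logarithmically often, and a constant-distortion sketch of each Gauss–Newton matrix is enough.

The results concern exact arithmetic. We have not analyzed rounding errors, optimized the logarithmic factors, or tested the methods numerically. Two extensions remain open. One is to replace $nm$ by the number of nonzero entries of $A$. The other is to cover group penalties and two-sided bounds on all variables, whose standard reformulations add on the order of $n$ equations.
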